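# Sharp convergence limits for decentralised event detection beyond diagonal dominance

Claude

*Autonomous unpublished manuscript*

**Abstract:** The decentralised linear programming (DLP) algorithm of Yuan, Ling and Tian converges when the influence matrix $F$ is strictly diagonally dominant. In their experiments it works well beyond that regime and then fails abruptly. This paper asks what determines the point of failure. For symmetric nonnegative $F$ with unit diagonal, we find the exact step-size limit for global convergence to solutions supported in a given set. With noiseless data and zero tolerance, the original DLP algorithm converges if and only if the event columns of $F-I$ have spectral norm below one. For Gaussian influence of sufficient range on a large, fine planar grid, and solutions supported on well-separated interior cells, the limit is asymptotically $4/\lambda_{\max}(F)$, twice the classical limit for projected gradient. We also bound the density of sensors at which the DLP algorithm can resolve a single Gaussian event.

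**Keywords:** wireless sensor network; event detection; projected gradient; step size; sparse deconvolution.

## 1 Introduction

A wireless sensor network can detect events without a fusion centre if each sensor estimates only the event amplitude at its own position. In the DLP algorithm (Yuan et al., 2015), every sensor repeatedly subtracts its neighbours' estimated influence from its reading and thresholds the remainder. The convergence proof requires the total influence of an event on the other sensors to be below one. For Gaussian influence of width $\sigma$, Yuan et al. report that this condition is lost near $\sigma^2=0.65$, whereas the algorithm keeps working until about $\sigma^2=1.2$. They leave this gap unexplained.

The DLP algorithm is projected gradient with step size one. Classical theory gives global convergence for positive semidefinite $F$ and step sizes below $2/\lambda_{\max}(F)$ (Mangasarian, 1991; Combettes and Wajs, 2005). On a large grid this adds essentially nothing to diagonal dominance. Larger steps are available once the support of the solution has been identified, or under a safeguard that inspects the iterates (Liang et al., 2014; Ablin et al., 2019). Neither result covers a fixed large step from an arbitrary start. The closest work is Oymak et al. (2018), who bound the global rate by a bilinear form on a tangent cone and estimate that form for random measurements.

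This paper determines the exact limit for nonnegative influence. We show that the cone condition of Oymak et al. is also necessary here, and reduce it to a one-sided Rayleigh quotient. We then evaluate the limit in three cases.

- At step size one, the criterion is a single singular value. For one event it says that the *squared* influences on the other sensors sum to less than one. Squaring a Gaussian halves $\sigma^2$, which accounts for the observed doubling.
- For Gaussian influence on large, fine planar grids and well-separated interior supports, the limit is asymptotically $4/\lambda_{\max}(F)$, uniformly in the number of events. This is our main result. It applies equally to nonnegative iterative soft thresholding with a Gaussian Gram matrix.
- For one central event with untruncated inverse-square influence, the limit exceeds $2/\lambda_{\max}(F)$ by a factor that grows without bound with the grid.

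Sections 2 and 3 describe the model and the iteration. Section 4 gives the convergence results. Section 5 compares them with the reported experiment, Section 6 applies them to sensor deployment, and Section 7 concludes.

## 2 Problem formulation

Consider $L$ sensors at distinct points $x_1,\dots,x_L$ of the plane. We work in the model of Yuan et al. (2015).

**(A1)** *The events form a vector $c_0\ge0$ indexed by the sensors.*

**(A2)** *The influence matrix $F=(f_{ij})$ is symmetric and entrywise nonnegative, with unit diagonal. Sensors $i$ and $j$ can communicate whenever $f_{ij}>0$.*

**(A3)** *The readings are $b=Fc_0+n$, where $n$ is noise.*

We assume neither diagonal dominance nor positive definiteness. Given a tolerance $\theta\ge0$, the detection problem is

$$\min_{c\ge0}\ \mathbf 1^Tc\quad\text{s.t.}\quad\|Fc-b\|_\infty\le\theta.\tag{1}$$

Vector inequalities, maxima, minima and the positive part $[\cdot]^+$ are entrywise. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $|x|$ for length in the plane. Put $A=F-I$. For a nonempty set $S$ of sensors, $A_S$ is the $L\times|S|$ matrix of the corresponding columns.

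## 3 Decentralised algorithm

Adding a step size $\omega>0$ to the DLP update gives

$$c(t+1)=T(c(t)),\qquad T(c)=[c-\omega(Fc-b+\theta\mathbf 1)]^+.\tag{2}$$

Each sensor still broadcasts one number per round. The original DLP algorithm is the case $\omega=1$, $c(0)=0$. If $F=\Phi^T\Phi$ and $b=\Phi^Ty$, then (2) is iterative soft thresholding for $\min_{c\ge0}\frac12\|\Phi c-y\|^2+\theta\mathbf 1^Tc$.

For every $\omega$, a vector $c^*$ is a fixed point exactly when

$$c^*\ge0,\qquad z:=Fc^*-b+\theta\mathbf 1\ge0,\qquad z^Tc^*=0.\tag{3}$$

We call $\omega$ **safe for $S$** if, for all data admitting a fixed point $c^*$ supported in $S$, iteration (2) converges to $c^*$ from every $c(0)\ge0$.

The errors $c^*-c(t)$ lie in the cone

$$K=\{w:\ w_j\le0\text{ for all }j\notin S\}.$$

If $w^TFw>0$ on $K\setminus\{0\}$, define

$$\Lambda(S)=\max_{w\in K\setminus\{0\}}\frac{\|[Fw]^+\|^2}{w^TFw}.\tag{4}$$

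Otherwise put $\Lambda(S)=\infty$.

## 4 Convergence limits

We first characterise the safe step sizes. We then treat the original algorithm, Gaussian influence and polynomial influence.

**Proposition 1:** *A step size $\omega$ is safe for $S$ if and only if $\omega\Lambda(S)<2$. In that case convergence is geometric.*

*Proof:* Let $M=I-\omega F$ and

$$\rho=\max\{u^TMv:\ u,v\in K,\ \|u\|,\|v\|\le1\}.$$

*Step 1. If $\rho<1$, then $\omega$ is safe.* This is the estimate of Oymak et al. (2018), adapted to (3). Put $w(t)=c^*-c(t)$. Then $c(t+1)$ is the projection of $c^*-Mw(t)-\omega z$ onto the nonnegative orthant. Testing the projection inequality against $c^*$ gives

$$\|w(t+1)\|^2\le w(t+1)^TMw(t)+\omega z^Tw(t+1).$$

The last term equals $-\omega z^Tc(t+1)\le0$. Hence

$$\|w(t+1)\|\le\rho\|w(t)\|.\tag{5}$$

*Step 2. If $\omega\Lambda(S)<2$, then $\rho<1$.* Define

$$V(u,v)=\|u\|^2+\|v\|^2-2u^TMv=\|u-v\|^2+2\omega u^TFv.$$

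For unit vectors $u,v\in K$, let $w=\max(u,v)\in K$ and $s=(w-u)+(w-v)\ge0$. Then $\|s\|=\|u-v\|$. Since $F$ is nonnegative,

$$u^TFv=w^TFw-s^TFw+(w-u)^TF(w-v)\ge w^TFw-s^T[Fw]^+.$$

Completing the square gives

$$V(u,v)\ge\|s-\omega[Fw]^+\|^2+\omega\,(2-\omega\Lambda(S))\,w^TFw.$$

The right side is positive unless $w=s=0$, which would force $u=v=0$. Thus $u^TMv<1$, and compactness gives $\rho<1$.

*Step 3. If $\omega\Lambda(S)\ge2$, then $\rho\ge1$.* Whether or not $\Lambda(S)$ is finite, some nonzero $w\in K$ satisfies $2w^TFw\le\omega\|[Fw]^+\|^2$. For $v=w-\omega[Fw]^+\in K$,

$$V(w,v)=2\omega w^TFw-\omega^2\|[Fw]^+\|^2\le0.$$

It follows that $v\ne0$ and $w^TMv\ge\|w\|\|v\|$.

*Step 4. If $\rho\ge1$, then $\omega$ is not safe.* Take any $c_0$ with support $S$, and let $b=Fc_0$ and $\theta=0$. Then $c^*=c_0$ is a fixed point and

$$w(t+1)=\min(c_0,Mw(t)).$$

Thus $w(t+1)$ minimises $V(w(t),\cdot)$ over $\{w\le c_0\}$. As $V$ is symmetric, $V(w(t),w(t+1))$ is nonincreasing in $t$. This is a two-step energy of the kind used by Marcus and Westervelt (1989).

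Let unit vectors $u,v$ attain $\rho$. A linear form with a positive maximum on the unit ball of $K$ attains it only in the direction of its projection onto $K$. Therefore $\Pi_K(Mv)=\rho u$ and $\Pi_K(Mu)=\rho v$. For small $w$ we also have $\min(c_0,Mw)=\Pi_K(Mw)$.

Start from $w(0)=\eta v$ with $\eta>0$ small. If $\rho=1$, the errors alternate between $\eta v$ and $\eta u$. If $\rho>1$, the energy starts at $\eta^2(1-\rho^2)<0$ and cannot tend to zero. In both cases $w(t)\not\to0$. □

**Remark 1:** If $F$ is positive definite and $S$ contains every sensor, a Perron vector attains (4). Proposition 1 then returns the classical limit $2/\lambda_{\max}(F)$.

**Proposition 2:** *Let $\omega=1$ and $\beta=\|A_S\|$.*

*(a) If a fixed point $c^*$ is supported in $S$, then $\|c(t)-c^*\|\le\beta^t\|c(0)-c^*\|$ for every $c(0)\ge0$.*

*(b) If $n=0$, $\theta=0$ and $c_0$ has support $S$, the original DLP algorithm converges if and only if $\beta<1$. Its limit is then $c_0$.*

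*Proof:* Write $u,v\in K$ as $u^+-u^-$ and $v^+-v^-$. Their positive parts are supported in $S$, so

$$-u^TAv\le(u^+)^TAv^-+(u^-)^TAv^+\le\beta\big(\|u^+\|\|v^-\|+\|u^-\|\|v^+\|\big)\le\beta\|u\|\|v\|.$$

Since $M=-A$, (5) proves (a) and the sufficiency in (b).

Suppose $\beta\ge1$. Let $u\ge0$ be a Perron vector of $A_S^TA_S$, extended by zero and scaled so that $u\le c_0$. Then $A^2u\ge u$. The map $T(c)=[c_0+A(c_0-c)]^+$ reverses order. Hence $c\le c_0-u$ implies

$$T(c)\ge c_0+Au,\qquad T^2(c)\le[c_0-A^2u]^+\le c_0-u.$$

From $c(0)=0$, all even iterates are at most $c_0-u$ and all odd iterates are at least $c_0$. □

The same threshold governs the noisy problem (1), provided no sensor is strongly influenced by many events at once.

**Corollary 3:** *Let $S$ be the support of $c_0$ and let $\theta>0$. Put $\nu=\|n\|_\infty$, $\delta=\theta+\nu$ and $\kappa=\max_j\sum_{i\in S\setminus\{j\}}f_{ji}$. Suppose $\kappa\delta\le\theta-\nu$.*

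*(a) If $\beta<1$ and all event amplitudes are at least $\delta$, the original DLP algorithm converges to an optimal solution of (1).*

*(b) If $\beta>1$, there is $H=H(F,S)$ such that it does not converge when all event amplitudes are at least $H\delta$.*

*Proof:* (a) We use a primal–dual certificate in the manner of Fuchs (2005). The map $u\mapsto(\theta\mathbf 1-n-Au)_S$ sends $[0,\delta]^S$ into itself, so it has a fixed point $u$. Extend $u$ by zero and put $c^*=c_0-u\ge0$. The residual $Fc^*-b$ equals $-\theta$ on $S$ and lies in $[-\kappa\delta-\nu,\nu]\subset[-\theta,\theta]$ elsewhere. Thus $c^*$ satisfies (3) and is feasible for (1). By Proposition 2 it is the limit.

Since $\kappa\le1$, the same argument gives $y\in[0,1]^S$ with $Fy\le\mathbf 1$ and equality on $S$. Every feasible $c$ therefore satisfies

$$\mathbf 1^Tc\ge y^TFc\ge y^T(b-\theta\mathbf 1)=y^TFc^*=\mathbf 1^Tc^*.$$

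(b) Scale the Perron vector $u$ so that $(\beta^2-1)u\ge\delta A\mathbf 1$ on its support and $\|u\|_\infty=H\delta$ with $H>1$. Such an $H$ can be chosen from $F$ and $S$ alone. Then $v=[Au-\delta\mathbf 1]^+$ satisfies $Av\ge u$. If $c\le c_0-u$, then

$$T(c)\ge c_0+v-\delta\mathbf 1_S,\qquad T^2(c)\le[c_0-Av+(\kappa\delta+\nu-\theta)\mathbf 1]^+\le c_0-u.$$

At a largest coordinate of $u$, the odd and even iterates differ by at least $(H-1)\delta$. □

We now turn to dense networks. Taking $\sigma$ as the unit of length, let

$$f_{ij}=\begin{cases}e^{-|x_i-x_j|^2},&|x_i-x_j|<r_C,\\0,&\text{otherwise},\end{cases}\tag{6}$$

where $r_C=\infty$ is allowed. Let the sensors be the points of the grid $r\mathbb Z^2$ in a rectangle. Call $S$ **$\Delta$-separated** if it is contained in the corners of a family of grid cells whose centres are at mutual distance at least $\Delta$. We allow whole cells because sparse solutions on fine grids tend to split a source among adjacent points (Duval and Peyré, 2017).

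**Proposition 4:** *There are absolute constants $C,\varepsilon_0>0$ with the following property. In the setting of (6), let $S$ be $\Delta$-separated. Let $R$ be the smaller of $r_C$ and the distance from $S$ to the boundary of the rectangle. Suppose*

$$\varepsilon:=r^2+e^{-\Delta^2/10}+r^{-6}e^{-R^2/4}\le\varepsilon_0.$$

*(a) Every $\omega\le(1-C\varepsilon)\,4r^2/\pi$ is safe for $S$.*

*(b) Let $\omega\ge(1+C\varepsilon)\,4r^2/\pi$, $n=0$ and $\theta=0$, and let $c_0\ne0$ be supported in $S$. From $c(0)=0$, the iterates alternate between $0$ and $\omega b$.*

*Proof:* Appendix A shows that $\Lambda(S)\le(1+O(\varepsilon))\pi/(2r^2)$. Part (a) then follows from Proposition 1.

For (b), take $i\in S$ and $j$ with $d=|x_i-x_j|<r_C$, and let $m$ be the midpoint of $x_i$ and $x_j$. Every grid point within $R/2$ of $m$ lies in the rectangle and is within range of both sensors. Hence

$$(F^2)_{ji}\ge e^{-d^2/2}\sum_{y\in r\mathbb Z^2,\ |y-m|\le R/2}e^{-2|y-m|^2}.$$

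By Poisson summation, the sum over the whole grid is $(1+O(r^2))\pi/(2r^2)$. The omitted terms total $O(r^{-2}e^{-R^2/4})$. For $C$ large enough we get $\omega(F^2)_{ji}\ge2f_{ji}$, and this inequality is trivial when $d\ge r_C$. Now $c(1)=\omega b$ and $c(2)=\omega[(2F-\omega F^2)c_0]^+=0$. □

**Remark 2:** As both sides of the rectangle grow, $\lambda_{\max}(F)$ tends to the row sum on the infinite grid, which is $(1+O(\varepsilon))\pi/r^2$. The limit in Proposition 4 is therefore asymptotically $4/\lambda_{\max}(F)$. The constants do not depend on the numbers of sensors or events. Part (a) allows any noise and tolerance, provided the fixed point is supported in $S$.

For slowly decaying influence the gain can be much larger.

**Proposition 5:** *Let $f_{jl}=(1+|x_j-x_l|^2)^{-p}$ for all $j,l$, where $0<p\le4$. If the deployment is invariant under a quarter turn about $x_i$, then $\Lambda(\{i\})=\sum_jf_{ij}^2$.*

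*Proof:* See Appendix B. □

**Remark 3:** Take $p=1$ and the central sensor of an $N\times N$ grid of fixed spacing, with $N$ odd. Then $\sum_jf_{ij}^2$ stays bounded, while $\lambda_{\max}(F)\ge\mathbf 1^TF\mathbf 1/L$ grows like $\log N$. A fixed step size remains safe although the classical limit tends to zero.

## 5 Numerical results

Yuan et al. (2015) place four events at $(3,5)$, $(4,2)$, $(6,6)$ and $(8,7)$. We interpret their setting as a unit grid with influence $e^{-d^2/\sigma^2}$ and negligible truncation, which reproduces their reported loss of diagonal dominance.

Put $g(m)=\sum_{k\in\mathbb Z}e^{-(k^2+(k-m)^2)/\sigma^2}$. On the infinite grid, the diagonal entries of $A_S^TA_S$ equal $g(0)^2-1$. The entry for two events with displacement $(m,m')$ is $g(m)g(m')-2e^{-(m^2+m'^2)/\sigma^2}$. The $2\times2$ block of the closest pair bounds $\beta^2$ from below, and the largest row sum bounds it from above. Evaluating these sums gives the following values.

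| $\sigma^2$ | Row sum of $A$ | Interval containing $\beta^2$ |
|---|---|---|
| 0.50 | 0.62 | [0.07, 0.08] |
| 0.65 | 1.06 | [0.21, 0.22] |
| 1.00 | 2.14 | [0.73, 0.75] |
| 1.10 | 2.46 | [0.91, 0.94] |
| 1.20 | 2.77 | [1.10, 1.14] |

Thus $\beta$ crosses one between $\sigma^2=1.1$ and $1.2$, close to the reported failure. Their Figure 5 does not record its events or tolerance, so this comparison is approximate.

For these four events $\kappa<0.63$ throughout the table. Restricting the grid, truncating the influence or reducing $\sigma$ can only decrease $\beta$ and $\kappa$. With their values $\nu\le0.01$, $\theta=0.05$ and amplitudes at least $0.25$, Corollary 3 therefore gives convergence to an optimum of (1) for every $\sigma^2\le1.1$.

## 6 Sensor deployment

Call sensor $i$ **resolvable** if the original DLP algorithm converges when $n=0$, $\theta=0$ and the only event is at $x_i$. By Proposition 2, this means $\sum_{j\ne i}f_{ij}^2<1$. Adding sensors can therefore destroy resolvability.

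**Proposition 6:** *Let the influence be (6) with $r_C=\infty$.*

*(a) Any deployment in an $\ell\times\ell$ square has at most $(4/\pi+o(1))\ell^2$ resolvable sensors as $\ell\to\infty$.*

*(b) On a square grid of density $1.26$, every sensor is resolvable.*

*(c) Place a sensor at the centre of a disc, and the others in the disc by a Poisson process of density $2\tau/\pi$. As the disc grows, the probability that the central sensor is resolvable tends to $e^{-\gamma\tau}/\Gamma(1+\tau)$, where $\gamma$ is Euler's constant.*

*Proof:* (a) Let $J$ be the set of resolvable sensors, and put $g(y)=\sum_{i\in J}e^{-4|y-x_i|^2}$. Enlarge the square by $\sqrt\ell$ on each side and apply the Cauchy–Schwarz inequality there:

$$2|J|\ge\sum_{i,j\in J}f_{ij}^2=\frac8\pi\int_{\mathbb R^2}g^2\ge\frac8\pi\cdot\frac{\big(\frac\pi4|J|(1-e^{-4\ell})\big)^2}{(\ell+2\sqrt\ell)^2}.$$

Rearranging gives the bound.

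(b) We have $\sum_{k\in\mathbb Z}e^{-2k^2/1.26}<1.413<\sqrt2$, so $\sum_jf_{ij}^2<2$.

(c) In the whole plane, the numbers $e^{-2|x_j|^2}$ form a Poisson process on $(0,1)$ with intensity $\tau\,du/u$. Their sum has the generalised Dickman distribution, whose density on $(0,1]$ is $e^{-\gamma\tau}u^{\tau-1}/\Gamma(\tau)$ (Arratia et al., 2003, Chapter 4). The sums over discs increase to this sum. Integrating the density over $(0,1]$ gives the claim. □

**Remark 4:** Since $4/\pi\approx1.273$, the square grid is within about one per cent of the best possible deployment. Under Poisson deployment, the density of resolvable sensors is $2e^{-\gamma\tau}/(\pi\Gamma(\tau))$. This function is log-concave and peaks at $\tau=1$, with value $2e^{-\gamma}/\pi\approx0.357$.

## 7 Conclusion

For nonnegative influence, the step-size limit of the DLP iteration for solutions supported in $S$ is exactly $2/\Lambda(S)$. This explains why the algorithm works beyond diagonal dominance. For separated Gaussian events on large, fine planar grids, it doubles the classical step size. We have not determined which noisy or off-grid data have fixed points supported on separated cells.

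## Appendix A

*Notation:* Here $C$ denotes absolute constants, and $x,t$ are points of the plane. By taking $\varepsilon_0$ small, we may assume $r\le1$ and $\Delta\ge10$. Vectors are extended by zero to the infinite grid $\mathcal G$.

### I. Preliminary: the Gaussian space

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k(x,t)=e^{-|x-t|^2}$ on $\mathbb R^2$. We use two standard facts (Steinwart et al., 2006; Wendland, 2005, Chapter 10).

- The functions $t_1^it_2^je^{-|t|^2}$ are orthogonal in $\mathcal H$, with squared norms $i!\,j!/2^{i+j}$.
- The squared norm of $g$ is a constant multiple of $\int|\hat g(\xi)|^2e^{|\xi|^2/4}d\xi$, and a Schwartz function belongs to $\mathcal H$ when this integral is finite. In particular, translations are isometries.

For finitely supported $w$, put $h_w=\sum_tw_tk(\cdot,t)$ and $w(g)=\sum_tw_tg(t)$. Then $w(g)=\langle h_w,g\rangle_{\mathcal H}$ for $g\in\mathcal H$. Also $\|h_w\|_{\mathcal H}^2=w^TGw$, where $G$ is the untruncated Gaussian matrix.

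Testing $w$ against functions with prescribed signs and zeros is the certificate method of nonnegative super-resolution (see Schiebinger et al., 2018). Here the certificates must also have asymptotically optimal norm.

### II. Estimates for one cell

Place the origin at the centre of a cell, so that $\mathcal G=r(\mathbb Z+\frac12)^2$. Let $Q=\{(\pm r/2,\pm r/2)\}$ and $P(t)=|t|^2-r^2/2$. Then $P=0$ on $Q$, and $P(t)\ge\frac45|t|^2$ on $\mathcal G\setminus Q$. In both lemmas, $w$ is finitely supported on $\mathcal G$ and nonpositive outside $Q$.

**Lemma 7:** *Let $U$ be a convex set containing $Q$ and the support of $w$. For every smooth $g$,*

$$|w(g)|\le C\|h_w\|_{\mathcal H}\ \sup_{t\in U}\ \max_{|j|\le2}\ e^{|t|^2/4}|\partial^jg(t)|.$$

*Proof:* By homogeneity, assume the supremum is at most one. Put $g_1(t)=e^{-|t|^2}(g(0)+\nabla g(0)\cdot t)$. Taylor's theorem for $|t|\le1$, and the decay of both functions for $|t|\ge1$, give

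$$|g-g_1|\le C|t|^2e^{-|t|^2/4}\quad\text{on }U.$$

Let $B$ be the bilinear polynomial that interpolates $e^{|t|^2}(g-g_1)$ on $Q$. Its constant, linear and mixed coefficients are $O(r^2)$, $O(r)$ and $O(1)$ respectively. Hence $|B(t)|\le C|t|^2$ on $\mathcal G$.

The function $g_2=g_1+e^{-|t|^2}B$ agrees with $g$ on $Q$ and has $\|g_2\|_{\mathcal H}\le C$. On $U\cap\mathcal G$ it satisfies $|g-g_2|\le C\psi$, where $\psi=Pe^{-|t|^2/4}$. The Fourier formula gives $\|\psi\|_{\mathcal H}\le C$. By the sign condition on $w$,

$$|w(g-g_2)|\le C\sum_t|w_t|\psi(t)=-Cw(\psi)\le C\|h_w\|_{\mathcal H}.$$

Since also $|w(g_2)|\le C\|h_w\|_{\mathcal H}$, the lemma follows. □

Define

$$u_0(y)=e^{-y^2}\cosh(ry),\qquad u_1(y)=\tfrac2re^{-y^2}\sinh(ry),$$

and put $p_{ij}(x)=u_i(x_1)u_j(x_2)$ for $i,j\in\{0,1\}$.

**Lemma 8:** *For every finitely supported $s\ge0$,*

$$w(h_s)\le(1+Cr^2)\,\|h_w\|_{\mathcal H}\Big(\sum_{i,j}s(p_{ij})^2\Big)^{1/2}.$$

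*Proof:* Write $h_s(t)=e^{-|t|^2}\varphi(t)$, where $\varphi(t)=\sum_xs_xe^{-|x|^2}e^{2x\cdot t}$ is convex. The bilinear interpolant of $\varphi$ on $Q$ is

$$B(t)=\sum_{i,j}\alpha_{ij}t_1^it_2^j,\qquad\alpha_{ij}=s(p_{ij}).$$

We claim that

$$\varphi\ge B-\tfrac12|\alpha_{11}|P\quad\text{on }\mathcal G.\tag{7}$$

By reflection it suffices to take $t=v+r(m,m')$, where $v=(r/2,r/2)$ and $m,m'\ge0$. Then

$$(1+m+m')v=t+m(v-re_1)+m'(v-re_2).$$

Convexity gives

$$\varphi(t)\ge(1+m+m')\varphi(v)-m\varphi(v-re_1)-m'\varphi(v-re_2)=B(t)-\alpha_{11}r^2mm'.$$

Since $P(t)=r^2(m^2+m+m'^2+m')\ge2r^2mm'$, (7) follows.

Thus $g=e^{-|t|^2}(B-\frac12|\alpha_{11}|P)$ is at most $h_s$ on $\mathcal G$ and equals $h_s$ on $Q$. It follows that $w(h_s)\le w(g)\le\|h_w\|_{\mathcal H}\|g\|_{\mathcal H}$. By orthogonality,

$$\|g\|_{\mathcal H}^2=\Big(\alpha_{00}+\frac{r^2}4|\alpha_{11}|\Big)^2+\frac{\alpha_{10}^2+\alpha_{01}^2+\alpha_{11}^2}2\le(1+Cr^2)\sum_{i,j}\alpha_{ij}^2.\qquad\square$$

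### III. Proof of the bound on $\Lambda(S)$

Let $a$ range over the centres of the cells covering $S$. Write $Q_a$ for the corners of the cell and $U_a$ for the closed Voronoi region of $a$. Separation gives

$$\sum_{a'\ne a}e^{-|a-a'|^2/8}\le e^{-\Delta^2/10}\sum_{a'}e^{-|a-a'|^2/40}\le C\varepsilon.\tag{8}$$

Fix $w\in K$. Assign each grid point to a nearest centre, and split $w=\sum_aw^a$ accordingly. Each $w^a$ is supported in $U_a$ and is nonpositive outside $Q_a$. Put $N_a=\|h_{w^a}\|_{\mathcal H}$.

*Step 1. Different regions cannot cancel appreciably.* Fix a smooth function $0\le\chi\le1$ that equals one on the unit disc and vanishes outside radius two. For $a\ne a'$, write

$$k(x,t)=k(x,t)\,(1-\chi(x-a))\,(1-\chi(t-a'))+D(x,t).$$

The first term contributes a nonnegative amount to $\sum_{x,t}w^a_xw^{a'}_tk(x,t)$, because both weights are nonpositive wherever that term is nonzero.

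The term $D$ vanishes unless $|x-a|\le2$ or $|t-a'|\le2$. In the first case, take $t\in U_{a'}$ and put $d=|t-a|$. Then

$$d\ge|t-a'|,\qquad d\ge|a-a'|/2,\qquad d\le|x-t|+2.$$

All derivatives of $D$ of order at most two in each variable are bounded by $Ce^{-7|x-t|^2/8}\le Ce^{-3d^2/4}$. The second case is symmetric. Hence, on $U_a\times U_{a'}$,

$$e^{|x-a|^2/4+|t-a'|^2/4}\,|\partial_x^i\partial_t^jD|\le Ce^{-|a-a'|^2/8}\qquad(|i|,|j|\le2).$$

Applying Lemma 7 first in $t$ and then in $x$ yields

$$\langle h_{w^a},h_{w^{a'}}\rangle_{\mathcal H}\ge-Ce^{-|a-a'|^2/8}N_aN_{a'}.$$

Together with (8), this gives

$$w^TGw\ge(1-C\varepsilon)\sum_aN_a^2.\tag{9}$$

*Step 2. The test vectors are almost orthogonal.* Let $p^a_{ij}=p_{ij}(\cdot-a)$, viewed in $\ell^2(\mathcal G)$. For fixed $a$, these four vectors are orthogonal by parity.

Both $\int u_0^2$ and $\int u_1^2$ equal $\sqrt{\pi/2}+O(r^2)$. The second derivatives of $u_0^2$ and $u_1^2$ have uniformly bounded $L^1$ norms, so the midpoint rule gives

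$$\|p_{ij}^a\|^2=(1+O(r^2))\frac{\pi}{2r^2}.$$

Also $|p^a_{ij}(x)|\le Ce^{-|x-a|^2/2}$. Inner products for different centres are therefore at most $Cr^{-2}e^{-|a-a'|^2/4}$ in absolute value. By (8) and Gershgorin's theorem for the Gram matrix,

$$\sum_{a,i,j}s(p_{ij}^a)^2\le(1+C\varepsilon)\frac{\pi}{2r^2}\|s\|^2.\tag{10}$$

*Step 3. The untruncated bound.* Take $s=[Gw]^+$ on the sensors and zero elsewhere. Then $\|s\|^2=s^TGw=\sum_aw^a(h_s)$. Apply Lemma 8 to each term, followed by the Cauchy–Schwarz inequality, (9) and (10). This gives

$$\|[Gw]^+\|^2\le(1+C\varepsilon)\frac{\pi}{2r^2}\,w^TGw.\tag{11}$$

*Step 4. Truncation.* For $t\in Q_a$, Lemma 7 with $g=\chi(4(\cdot-t)/r)$ gives $|w_t|\le Cr^{-2}N_a$. Write $w=w'-\mu$, where $w'$ is the restriction of $w$ to $\bigcup_aQ_a$ and $\mu\ge0$. By (9), $\|w'\|\le Cr^{-2}\|h_w\|_{\mathcal H}$.

The Gaussian matrix on $\bigcup_aQ_a$ has bounded row sums, so $\|h_{w'}\|_{\mathcal H}\le C\|w'\|$. Since $\mu\ge0$ and $G\ge I$ entrywise,

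$$\|\mu\|\le\|h_\mu\|_{\mathcal H}\le\|h_w\|_{\mathcal H}+\|h_{w'}\|_{\mathcal H}.$$

Therefore $\|w\|^2\le Cr^{-4}\,w^TGw$.

Bounding row sums gives $\|G-F\|\le Cr^{-2}e^{-r_C^2/2}\le C\varepsilon r^4$. Consequently

$$w^TFw\ge(1-C\varepsilon)\,w^TGw,\qquad\|[Fw]^+\|\le\|[Gw]^+\|+C\varepsilon r^2(w^TGw)^{1/2}.$$

In particular, $w^TFw>0$ for nonzero $w\in K$. Combining these estimates with (11) gives $\Lambda(S)\le(1+C\varepsilon)\pi/(2r^2)$. □

## Appendix B

*Proof of Proposition 5:* Put $x_i=0$ and $k(x,t)=(1+|x-t|^2)^{-p}$. This kernel is a mixture of Gaussians, so it is strictly positive definite. In its reproducing kernel Hilbert space, $k(\cdot,0)$ and the two derivatives $\partial_{t_m}k(\cdot,t)|_{t=0}$ are orthogonal, with squared norms $1$, $2p$ and $2p$.

Project each $k(\cdot,x_j)$ onto their span. The Gram matrix of the projections is

$$W=ff^T+g_1g_1^T+g_2g_2^T,$$

where

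$$f_j=(1+|x_j|^2)^{-p},\qquad(g_m)_j=\sqrt{2p}\,(x_j)_m(1+|x_j|^2)^{-p-1}.$$

Hence $F-W$ is positive semidefinite, and its $i$th column is zero.

The matrix $F-W$ is also entrywise nonnegative. Indeed, with $E=(1+|x|^2)(1+|t|^2)$ we have $1+|x-t|^2\le E-2x\cdot t$. Convexity of $y\mapsto y^{-p}$ then gives

$$k(x,t)\ge(E-2x\cdot t)^{-p}\ge E^{-p}+2p\,(x\cdot t)\,E^{-p-1}.$$

It follows that $Fw\le Ww$ for $w\in K$. Therefore

$$\|[Fw]^+\|^2\le\|Ww\|^2\le\lambda_{\max}(W)\,w^TWw\le\lambda_{\max}(W)\,w^TFw.$$

By rotational symmetry, $f$, $g_1$ and $g_2$ are orthogonal, and

$$\|g_1\|^2=\|g_2\|^2=p\sum_j\frac{|x_j|^2}{(1+|x_j|^2)^2}f_j^2\le\frac p4\|f\|^2\le\|f\|^2.$$

Thus $\Lambda(\{i\})\le\lambda_{\max}(W)=\|f\|^2$. The $i$th unit vector attains this value in (4). □
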